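\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\ol}{\overline}
\newcommand{\sm}{\setminus}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\reach}[3]{#1 \xrightarrow{#3} #2}
\newcommand{\UU}{\mathfrak{U}}
\newcommand{\MM}{\mathcal{M}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\idg}{idg}
\DeclareMathOperator{\mus}{MU}

\title{Recognising minimally unsatisfiable 2-CNFs by reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
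\maketitle

\begin{abstract}
We give a short proof of the theorem of Kullmann and Clewer that minimal unsatisfiability of 2-CNFs is decidable in linear time.
The proof uses neither Davis--Putnam reduction nor any classification of minimally unsatisfiable formulas, and the only result it assumes is linear-time 2-SAT.
After a change of signs, the effect of deleting any one clause is determined by reachability between at most eight fixed pairs of vertices of a digraph.

We then give a direct proof of their enumeration theorem, for those minimally unsatisfiable subsets of a 2-CNF which contain a unit-clause.
Here the bound improves from incremental polynomial time to quadratic delay, still in linear space.
\end{abstract}

\section{Introduction}

A CNF is minimally unsatisfiable (an MU) if it is unsatisfiable while all its proper subsets are satisfiable.
The MUs contained in a formula, its MUSs, are the standard explanations of its inconsistency.
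For 2-CNFs satisfiability is decidable in linear time \cite{EIS,APT}, so minimal unsatisfiability can be tested in quadratic time by deleting one clause after another.
Kullmann and Clewer \cite[Theorem 4.5]{KC} showed that linear time is enough.
This is the leading result of their paper, and our main subject.

Their proof, the only earlier one we know of, eliminates variables by a checked form of singular Davis--Putnam reduction, and then compares the outcome with a normal form.
It rests on four results from the theory of MUs:
\begin{itemize}
\item the exact conditions under which singular DP-reduction preserves minimal unsatisfiability in both directions \cite[Lemma 9]{KZ};
\item the bound of two occurrences per literal in a 2-CNF MU (a 2-MU) \cite{KBZ}, which makes a reduction step take constant time;
\item the fact that an MU has more clauses than variables \cite{AL};
\item the classification of the 2-MUs which admit no further reduction \cite{KBZ,AK18}.
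\end{itemize}

We need none of these, and instead carry out all tests of the quadratic algorithm at once.
Delete one clause $C$, satisfy the rest, and flip signs so that the satisfying assignment is all-zero.
Then $C$ is the only positive clause, and the formula is unsatisfiable iff every variable of $C$ implies all variables of some negative clause.
Since $|C| \le 2$, \emph{an MU of this form has at most two negative clauses}.
So only a constant number of reachability questions matter, and for each of them one sweep along a path finds all arcs whose deletion changes the answer.

The tools are known.
Turning a satisfiable 2-CNF into a Horn formula by flipping signs is folklore; see \cite[Section 1.5]{AK26}.
The digraph of implications between positive literals was used by Abbasizanjani and Kullmann \cite{AK18} to reprove the classification above, and theirs is the earlier approach closest to ours.
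The sweep is a variant of the algorithm of Cairo et al.\ \cite{Cairo} for $s$-$t$ bridges, and we include its proof.
Our contribution is the reduction of the recognition problem to at most eight such sweeps.

The final results of \cite{KC} concern the enumeration of MUSs with a unit-clause.
These MUSs are described by paths, and two paths can describe the same MUS.
The algorithm of \cite{KC} visits both and suppresses one, which gives incremental polynomial time.
General amortisation methods can even out such delays, at the cost of a large buffer or of the output order \cite{CS}.
We keep the paths and the reachability test of \cite{KC}, but branch on whether a \emph{clause} belongs to the MUS, in the manner of classical backtracking \cite{RT}.
Then no duplicates arise.

The results are as follows:
\begin{enumerate}
\item Section \ref{sec:decide} proves that minimal unsatisfiability of arbitrary 2-CNFs is decidable in linear time (Theorem \ref{thm:main}).
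\item Section \ref{sec:enum}, which is independent of Section \ref{sec:decide}, enumerates the MUSs of a 2-CNF containing a given unit-clause (Theorem \ref{thm:enum}), or some unit-clause (Corollary \ref{cor:enum}), with quadratic delay and in linear space.
This strengthens the bounds on MUS enumeration in \cite[Theorems 7.4, 7.8]{KC}, and answers \cite[Question 7.5]{KC} positively.
\end{enumerate}
We do not revisit the results of \cite{KC} on NP-completeness, on MUSs with two unit-clauses, or on DP-reduction itself.

\section{Preliminaries}

Notation mostly follows \cite{KC}.
Time and space refer to the random-access model, with variables numbered consecutively.

\subsection{Clause-sets}

A literal is a variable $v$ (positive) or its complement $\ol v$ (negative), with $\ol{\ol v} = v$.
A \emph{clash} is a pair of complementary literals.
A clause is a finite clashfree set of literals, and a \emph{2-CNF} $F$ is a finite set of clauses of size at most two.
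Unit-clauses and the empty clause $\bot$ are allowed.
We write $\var(F)$ for the set of variables of $F$ (likewise for clauses), $n(F) := |\var(F)|$, and $\ell(F) := \sum_{C \in F} |C|$.
The set of MUSs of $F$ containing the clause $C$ is $\mus_C(F)$.

\emph{Flipping} a variable $v$ exchanges $v$ and $\ol v$ in all clauses.
It does not affect the satisfiability of any subset of $F$.

The one result we assume is that, in linear time, one can find a satisfying assignment of a 2-CNF or determine that none exists \cite{EIS,APT}.

\subsection{Digraphs}

A path $P = (p_0, \dots, p_k)$, $k \ge 0$, is directed and has no repeated vertices.
Its vertex-set is $V(P)$, and $P;z$ is $P$ with the vertex $z$ appended.
We write $\reach{s}{t}{G}$ if the digraph $G$ has a path (equivalently, a walk) from $s$ to $t$.
By $G - A$ we denote $G$ without the vertices in $A$.
Finally, $B_G(s,t)$ is the set of arcs $e$ such that no path from $s$ to $t$ avoids $e$.
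These are the \emph{$s$-$t$ bridges} if $t$ is reachable from $s$, and all arcs otherwise.

\section{Deciding 2-MU by reachability}
\label{sec:decide}

We first express unsatisfiability by reachability, for 2-CNFs with a single positive clause.

\begin{definition}
A clause is \textbf{positive} if it has no negative literal, and \textbf{negative} if it is non-empty and has no positive literal.
The remaining clauses of a 2-CNF $F$ are \textbf{mixed}, of the form $\set{\ol u, v}$ for variables $u, v$.
The digraph $G(F)$ has vertex-set $\var(F)$, and one arc $(u,v)$ for each mixed clause $\set{\ol u, v} \in F$.
\end{definition}

\begin{lemma}\label{lem:criterion}
Consider a 2-CNF $F$ with exactly one positive clause $C$, and let $N$ be the set of its negative clauses.
Then $F$ is unsatisfiable iff
\begin{equation}\label{eq:crit}
  \forall\, a \in C \;\; \exists\, D \in N \;\; \forall\, v \in \var(D) : \quad \reach{a}{v}{G(F)}. \tag{$*$}
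\end{equation}
\end{lemma}
\begin{proof}
A satisfying assignment sets some $a \in C$ to $1$, and hence, by the mixed clauses, every variable reachable from $a$.
Under \eqref{eq:crit} it would thus falsify some $D \in N$.

If \eqref{eq:crit} fails for $a \in C$, set the variables reachable from $a$ to $1$ and all others to $0$.
This satisfies $C$ and the mixed clauses.
It also satisfies every $D \in N$, since $D$ has a variable not reachable from $a$.
\end{proof}

Deleting a mixed clause deletes exactly one arc of $G(F)$.
For a fixed pair of vertices, all such deletions can be handled together:

\begin{lemma}[cf.\ \cite{Cairo}]\label{lem:bridges}
For a digraph $G$ and vertices $s, t$, the set $B_G(s,t)$ can be computed in linear time.
\end{lemma}
\begin{proof}
Search for a path $P = (p_0, \dots, p_k)$ from $s$ to $t$.
If there is none, return all arcs.
Otherwise only arcs of $P$ can belong to $B_G(s,t)$.
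Let $G'$ be $G$ without the arcs of $P$, and for $0 \le i < k$ let $R_i$ be the set of vertices reachable in $G'$ from $\set{p_0, \dots, p_i}$.
We claim that
\[
  (p_i, p_{i+1}) \in B_G(s,t) \iff R_i \text{ contains no } p_j \text{ with } j > i.
\]
If $R_i$ contains such a $p_j$, then we can follow $P$ to some $p_h$ with $h \le i$, go to $p_j$ in $G'$, and follow $P$ to $t$, avoiding $(p_i,p_{i+1})$.
If not, then $R_i$ contains $s$ but not $t$, and $(p_i,p_{i+1})$ is the only arc of $G$ leaving $R_i$.
This proves the claim.

Now search $G'$ from $p_0, \dots, p_{k-1}$ in turn, keeping visited vertices marked throughout, and maintaining the largest $j$ for which $p_j$ is marked.
After the search from $p_i$ the marked set is $R_i$, so the test is whether $j = i$.
Altogether each arc is scanned at most once.
\end{proof}

\begin{theorem}[{\cite[Theorem 4.5]{KC}}]\label{thm:main}
Minimal unsatisfiability of a 2-CNF $F$ is decidable in linear time.
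\end{theorem}
\begin{proof}
Reject if $F$ is satisfiable.
Otherwise choose any $C \in F$, and reject if $F \sm \set{C}$ is unsatisfiable.
We now have an assignment on $\var(F)$ which satisfies $F \sm \set{C}$, and therefore falsifies $C$.
Flip the variables which it sets to $1$.
Then the all-zero assignment falsifies exactly $C$, that is, $C$ is the only positive clause.
Let $N$ be the set of negative clauses, and $G := G(F)$.

By Lemma \ref{lem:criterion}, condition \eqref{eq:crit} holds.
It uses only one clause of $N$ for each of the at most two variables of $C$.
So if $|N| > 2$, then $F$ stays unsatisfiable after deleting some negative clause, and we reject.

Otherwise there are at most $2 \cdot 4 = 8$ pairs $(a,v) \in C \times \var(N)$.
For each of them, determine whether $\reach{a}{v}{G}$, and mark the arcs of $B_G(a,v)$ using Lemma \ref{lem:bridges}.
For any $X \in F \sm \set{C}$ we can now evaluate \eqref{eq:crit} for $F \sm \set{X}$ in constant time:
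\begin{itemize}
\item If $X$ is negative, then $N$ loses $X$, and reachability is unchanged.
\item If $X$ is mixed, with arc $e$, then $N$ is unchanged, and $a$ reaches $v$ after the deletion iff $e \notin B_G(a,v)$.
\end{itemize}
Accept iff \eqref{eq:crit} fails for every such $X$.
By Lemma \ref{lem:criterion} this says that all these $F \sm \set{X}$ are satisfiable.
Since $F \sm \set{C}$ is satisfiable and $F$ is not, this holds iff $F$ is an MU.
Each of the constantly many stages takes linear time.
\end{proof}

The cases $|C| \le 1$ need no separate treatment; for $C = \bot$, condition \eqref{eq:crit} is vacuously true.
Examples are given in Appendix \ref{sec:examples}.

\section{Enumerating MUSs with a unit-clause}
\label{sec:enum}

In this section $F$ is a 2-CNF with $\set{x} \in F$ for a literal $x$.
We assume $\bot \notin F$, since $\bot$ lies in no MUS other than $\set{\bot}$.
The \emph{implication digraph} $\idg(F)$ \cite{APT} has the literals over $\var(F)$ as vertices, and an arc $(y,z)$ whenever $\set{\ol y, z} \in F$.
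This is the \emph{clause of} the arc; it is a unit-clause if $z = \ol y$.
The contraposed arc $(\ol z, \ol y)$ has the same clause.

\subsection{Paths and MUSs}

\begin{definition}[following \cite{KC}]
For a path $P$ in $\idg(F)$ starting at $x$, let $M(P)$ consist of $\set{x}$ and the clauses of the arcs of $P$.
We say that $P$ \textbf{represents} $M(P)$.
Let $\UU_x(F)$ be the set of paths from $x$ which end at their first clash.
These are the paths
\begin{equation}\label{eq:path}
  Q = (p_0, \dots, p_k, \ol{p_j}) \quad \text{with } p_0 = x,\ \set{p_0,\dots,p_k} \text{ clashfree},\ 0 \le j \le k.
\end{equation}
\end{definition}

The next lemma is \cite[Theorem 6.4, Part 1]{KC}, where it is derived from the classification in \cite{AK26}; see also \cite{KBWS}.
We prove it by the standard unit-propagation argument.

\begin{lemma}\label{lem:paths}
$\mus_{\set{x}}(F) = \set{M(Q) : Q \in \UU_x(F)}$.
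\end{lemma}
\begin{proof}
For $Q$ as in \eqref{eq:path}, the clauses of $M(Q)$, numbered $0, \dots, k+1$, are
\[
  \set{p_0},\ \set{\ol{p_0}, p_1},\ \dots,\ \set{\ol{p_{k-1}}, p_k},\ \set{\ol{p_k}, \ol{p_j}}.
\]
The first $k+1$ of them force all $p_h$ to be true, which falsifies the last.
For $0 \le i \le k+1$, making $p_h$ true iff $h < i$ falsifies only clause $i$.
So $M(Q)$ is an MU.

Conversely, consider $M \in \mus_{\set{x}}(F)$, and let $R$ be the set of literals reachable from $x$ in $\idg(M)$.
Suppose that $R$ is clashfree.
Making $R$ true then satisfies all clauses of $M$ sharing a variable with $R$, including $\set{x}$.
The other clauses form a satisfiable proper subset of $M$ on other variables, so $M$ is satisfiable, a contradiction.
Thus $x$ reaches some $r$ and $\ol r$, and by contraposition $r$ reaches $\ol x$.
Cutting a path from $x$ to $\ol x$ at its first clash gives $Q \in \UU_x(F)$ with $M(Q) \subseteq M$, and equality follows by minimality.
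\end{proof}

For $\set{x} \in H \subseteq F$ and a path $P$ from $x$ in $\idg(H)$, let
\[
  \MM(H,P) := \set{M(Q) : Q \in \UU_x(H) \text{ begins with } P}.
\]
Part 1 of the following lemma is the reachability test of \cite{KC}, and Part 2 removes the duplicates.

\begin{lemma}\label{lem:split}
Consider a clashfree path $P$ from $x$ to $y$ in $\idg(H)$, and an arc $(y,z)$ of $\idg(H)$ with $z \notin V(P)$.
Let $X := \set{\ol y, z}$.
\begin{enumerate}
\item $\MM(H, P;z) \ne \emptyset$ iff $z$ reaches $\ol x$ in $\idg(H) - V(P)$.
\item $\MM(H,P)$ is the disjoint union of $\MM(H, P;z)$ and $\MM(H \sm \set{X}, P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Part 1, given such a path from $z$ to $\ol x$, append it to $P$ and cut at the first clash.
Conversely, if $Q$ as in \eqref{eq:path} begins with $P;z$, then follow $Q$ from $z$ to $\ol{p_j}$, and continue along contraposed arcs through $\ol{p_{j-1}}, \dots, \ol{p_0} = \ol x$.
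This walk avoids $V(P)$, since $\set{p_0,\dots,p_k}$ is clashfree.

For Part 2, no clause of $M(P)$ contains $\ol y$, so $\set{x}$ and $P$ survive the deletion of $X$.
The members of $\MM(H,P)$ without $X$ form $\MM(H \sm \set{X}, P)$, while all members of $\MM(H,P;z)$ contain $X$.
It remains to show $M(Q) \in \MM(H,P;z)$ whenever $X \in M(Q)$ and $Q \in \UU_x(H)$, written as in \eqref{eq:path}, begins with $P = (p_0,\dots,p_i)$.
If $X$ is the clause of the arc of $Q$ leaving $p_i$, then $Q$ begins with $P;z$.
Since $\ol{p_i} \in X$, the only other possibility is $j = i < k$ and $z = \ol{p_k}$.
Then $(p_0, \dots, p_i, \ol{p_k}, \ol{p_{k-1}}, \dots, \ol{p_i})$ belongs to $\UU_x(H)$, begins with $P;z$, and also represents $M(Q)$.
\end{proof}

\subsection{The algorithm}

Fix a linear order $L$ on the literals, and compare paths lexicographically.
As in \cite{KC}, the \emph{$L$-pathlex order} sorts MUSs by their least representing paths.
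These are taken from $\UU_x(F)$ when $\set{x}$ is given, and from all $\UU_x(F)$ with $\set{x} \in F$ otherwise.
Bounds on the \emph{delay} include the time before the first output and after the last.

\begin{algorithm}[H]
\caption{Enumeration of $\MM(H,P)$, with global $H$, $x$, $L$}
\label{alg:list}
\begin{algorithmic}[1]
\Procedure{List}{$P$}
  \If{$P$ contains a clash}
    \State print $M(P)$
  \Else
    \State $y \gets$ the last vertex of $P$
    \While{some out-neighbour $z \notin V(P)$ of $y$ reaches $\ol x$ in $\idg(H) - V(P)$}
      \State choose the $L$-least such $z$
      \State \Call{List}{$P;z$}
      \State delete $\set{\ol y, z}$ from $H$
    \EndWhile
    \State restore the clauses deleted by this loop
  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:enum}
Consider a 2-CNF $F$ with $\set{x} \in F$ and $\bot \notin F$.
Started with $H = F$ and $P = (x)$, Algorithm \ref{alg:list} enumerates $\mus_{\set{x}}(F)$ without repetition and in $L$-pathlex order, with delay $O(n(F)\ell(F))$ and space $O(\ell(F))$.
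\end{theorem}
\begin{proof}
By Lemma \ref{lem:paths} we have $\mus_{\set{x}}(F) = \MM(F,(x))$.
Every call leaves $H$ as it found it.
We show, by downward induction on the length of $P$, that a call prints each member of $\MM(H,P)$ once, sorted by least representing path among those beginning with $P$.

If $P$ contains a clash, then $P \in \UU_x(H)$ and $\MM(H,P) = \set{M(P)}$.
Otherwise, by Part 1 of Lemma \ref{lem:split}, the loop runs as long as $\MM(H,P) \ne \emptyset$, and $z$ is the least literal following $P$ on a path of $\UU_x(H)$.
So the members of $\MM(H,P;z)$ come first in the order, and the recursive call prints them.
By Part 2 the deletion leaves exactly the other members.
These keep all their representing paths, since they do not contain the deleted clause.
This completes the induction.

Evaluating the loop condition and choosing $z$ takes one backward search from $\ol x$, in time $O(\ell(F))$.
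Printing and restoring obey the same bound.
Every call except possibly the first prints something.
Hence, in a period without output, the recursion consists of at most one ascent followed by at most one descent.
Its depth is at most $n(F)+1$, which gives the delay.
Keeping $P$ and the deleted clauses on two global stacks gives the space bound.
\end{proof}

\begin{corollary}\label{cor:enum}
The MUSs of a 2-CNF $F$ which contain at least one unit-clause can be enumerated without repetition and in $L$-pathlex order, with the same bounds on delay and space.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:enum} to the unit-clauses in the order $L$, deleting each after its round.
Every such MUS is printed exactly in the round of its least unit-clause, whose literal starts its least representing path.
There are at most $2n(F)$ rounds, and a round without output takes time $O(\ell(F))$.
\end{proof}

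\section{Summary and Outlook}

Minimal unsatisfiability of a 2-CNF is decided by two satisfiability tests and at most eight computations of $s$-$t$ bridges (Section \ref{sec:decide}).
The MUSs with a unit-clause are enumerated with quadratic delay by deleting each clause once its branch has been explored (Section \ref{sec:enum}).
The latter does not give polynomial delay for two \emph{prescribed} unit-clauses, a problem also raised in \cite{KC}.
Nor have we settled \cite[Question 4.6]{KC}, on finding some MUS of a 2-CNF in linear time.
Lemma \ref{lem:criterion} suggests starting with the following special case.

\begin{question}
Given an unsatisfiable 2-CNF with exactly one positive clause $C$, can an inclusion-minimal subset containing $C$ and fulfilling \eqref{eq:crit} be found in linear time?
\end{question}

\appendix

\section{Examples for the two algorithms}
\label{sec:examples}

For Theorem \ref{thm:main}, consider
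\[
  F = \set{\set{a,c},\ \set{\ol a,b},\ \set{\ol b,c},\ \set{\ol c,b},\ \set{\ol b,a},\ \set{\ol a,\ol c}}.
\]
With $C = \set{a,c}$ and the all-zero assignment, no flipping is needed.
We have $N = \set{\set{\ol a,\ol c}}$, and $G$ is $a \rightleftarrows b \rightleftarrows c$.
Condition \eqref{eq:crit} says that $a$ reaches $c$ and $c$ reaches $a$.
The sets $B_G(a,c) = \set{(a,b),(b,c)}$ and $B_G(c,a) = \set{(c,b),(b,a)}$ cover all arcs, and deleting the negative clause leaves $N$ empty.
So $F$ is accepted.
If the clause $\set{\ol a,c}$ is added, then $B_G(a,c)$ becomes empty, \eqref{eq:crit} survives the deletion of $\set{\ol a,b}$, and the formula is rejected.
The MU $\set{\set{a,b},\set{\ol a},\set{\ol b}}$ shows that two negative clauses can be needed.

For Algorithm \ref{alg:list}, consider $F = \set{\set{x}, \set{\ol x,y}, \set{\ol x,\ol y}, \set{\ol y}}$ with $x < \ol x < y < \ol y$.
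The call with $P = (x,y)$ prints the two MUSs represented by $(x,y,\ol x)$ and $(x,y,\ol y)$.
Back at $P = (x)$, the clause $\set{\ol x,y}$ is deleted, and with it the arc $(\ol y,\ol x)$.
The loop then ends, and the second path $(x,\ol y,\ol x)$ of the first MUS is never entered.

\end{document}
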